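\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Tg}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Zar}{\mathcal Z}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Xzero}{\mathcal X_0}
\newcommand{\Yzero}{\mathcal Y_0}
\newcommand{\nuT}{\nu_{\mathrm T}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\dist}{dist}

\title{\bf Reachability testing for extreme events:\\ what the moment--SOS hierarchy converges to}
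\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sehnalov\'a and Korda estimate the extreme value of a polynomial dynamical system over an infinite horizon by bisection. A level is declared unreachable when a moment relaxation of a discounted reachability problem has value at most a threshold. We study the limit of this procedure. With threshold zero, the case that gives rigorous bounds, the answer is algebraic. For all but countably many discount factors $\alpha$, the output is never below the maximum of the norm on the smallest invariant algebraic set that contains the initial set and its own unstable manifolds of rate greater than $\alpha/2$. This maximum is the limit if that set is nonsingular. It is also the limit if $\alpha$ is large, and then the set is the Zariski closure of the reachable set. For the Van der Pol oscillator, and for almost every vector field of dimension and degree at least two, no finite bound is certified at any order or for any $\alpha$, unless all initial points are equilibria. Positive thresholds restore convergence. The bisection, restarted at each order, converges to the true extreme value for every system if and only if the thresholds tend to zero more slowly than every negative power of the order.
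\end{abstract}

\section{Introduction}
Given a polynomial vector field $f$ and a compact semialgebraic set $\Xzero\subset\R^n$, the extreme value problem asks for
\[
\sup\{\|x(t)\| : \dot x=f(x),\ x(0)\in\Xzero,\ t\ge0\}.
\]
On a finite horizon and a compact state space, the moment--SOS hierarchy gives convergent upper bounds \cite{FG,MHS}, and recent work turns such bounds into exact certificates \cite{HIM}. Sehnalov\'a and Korda \cite{SK} proposed a method that needs neither restriction. They compactify the state space, add a clock $s=e^{-\alpha t}$, and use discounted occupation measures, as was done for invariant sets in \cite{KHJ14}. For each level $r$ they obtain a linear program whose value $\beta(r)$ vanishes exactly when $r$ is unreachable. Its relaxations have values $\beta_k(r)\ge\beta(r)$, and a bisection on $r$ compares $\beta_k(r)$ with a threshold $\delta\ge0$. The identity $\beta_k(r)=0$ proves that $r$ is an upper bound. The convergence of the outputs, and the effect of $\alpha$ and $\delta$, are left open in \cite{SK}.

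In this paper we ask \emph{for which levels the identity $\beta_k(r)=0$ ever holds}. The answer is governed by invariant algebraic sets and Lyapunov exponents. We define an algebraic set $\W_\alpha$ in terms of the dynamics alone. For all but countably many $\alpha$, no level that meets $\W_\alpha$ is ever certified. All other levels are certified if $\W_\alpha$ is nonsingular or $\alpha$ is large (Theorem~\ref{thm:exact}). For a typical system the exact test never succeeds, whatever $\alpha$ is (Theorem~\ref{thm:typical}). A positive threshold is therefore needed even in exact arithmetic, and we determine all sequences of thresholds that make the method convergent (Theorem~\ref{thm:threshold}).

Three observations lead to $\W_\alpha$. First, a dual certificate for a discounted problem is nonnegative, so a certificate of value zero vanishes along all trajectories, and hence on their Zariski closure. Second, a nonnegative polynomial vanishes to second order, while a certificate may grow along the flow at rate at most $\alpha$. It must therefore also vanish on unstable manifolds of rate greater than $\alpha/2$. Third, when no such manifold leaves a nonsingular invariant set, a Lyapunov function that is quadratic in the equations of the set is a certificate. Since the dual optimum need not be attained, we carry out the first two steps with measures.

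Several ingredients have precedents. The nonnegativity caused by a positive discount appears in the computation of invariant sets \cite{XWZF}. Our use of the lineality space of a cone is in the spirit of facial reduction \cite{BW} and of the computation of real radicals from moment matrices \cite{LLR}. Zariski density of a trajectory is used in \cite[Proposition~9]{HIM} for a different purpose, dual attainment on a finite horizon. Invariant algebraic sets are described through their ideals in \cite{GP}. Polynomial convergence rates for generalized moment problems are derived from an effective Positivstellensatz in \cite{STL}, following \cite{KHJ17}, and we use the same scheme in Proposition~\ref{prop:rate}. We know of no earlier description of the levels at which a discounted reachability relaxation vanishes.

\subsection{Outline}
Section~\ref{sec:problem} recalls the method and states the results. Section~\ref{sec:obstruction} treats the levels that cannot be certified, and Section~\ref{sec:certificates} constructs certificates for the others. Section~\ref{sec:threshold} deals with positive thresholds. The examples of Section~\ref{sec:examples} show that the restrictions in Theorem~\ref{thm:exact} are needed. The argument on unstable manifolds is in the appendix.

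\subsection{Notations}
Measures are finite and nonnegative. We write $\R[y]_j$ for the polynomials of degree at most $j$, and $I(\mathcal A)$ for the ideal of polynomials vanishing on $\mathcal A$. A subset of a set $\Omega$ is \emph{algebraic} if it is the set of common zeros in $\Omega$ of some polynomials. The quadratic module generated by $h_1,h_2,\ldots$ consists of the sums $\sigma_0+\sum\sigma_ih_i$ in which the $\sigma_i$ are sums of squares. The degree of such a representation is the largest degree of its terms. An equation counts as two inequalities. Evaluation at a point $\xi$ is denoted by $\ev_\xi$.

\section{Problem statement}\label{sec:problem}

\subsection{Reachability testing}
We follow \cite{SK}. The set $\Xzero$ is nonempty, compact and basic semialgebraic, and its description includes a ball constraint. Let $d=\max\{1,\deg f\}$. The map $x\mapsto y=(z,w)=(x,1)/\sqrt{1+\|x\|^2}$ sends $\R^n$ into the hemisphere $\B=\{y\in\Sp: w\ge0\}$, where $\Sp$ is the zero set of $H=1-\|y\|^2$. The image $\Yzero$ of $\Xzero$ is described in $\B$ by the homogenized constraints of $\Xzero$. After multiplication by $w^{d-1}$, the vector field becomes
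\[
f_{\mathrm p}(y)=\bigl(\tilde f-(z\cdot\tilde f)z,\ -(z\cdot\tilde f)w\bigr),\qquad \tilde f=w^df(z/w).
\]
Its flow $\Phi_t$ on $\Sp$ is complete and analytic, and preserves the sign of $w$. From now on $t$ is the time of this flow. Put $p(y)=\|z\|^2$, which equals $\|x\|^2/(1+\|x\|^2)$, and
\[
\mathcal R=\bigcup_{t\ge0}\Phi_t(\Yzero),\qquad r^\star=\sup_{\mathcal R}p .
\]
The value $1$ corresponds to an infinite norm. For a \emph{level} $r\in(0,1)$ let $\B_r=\B\cap\{p\le r\}$ and $\Tg_r=\B\cap\{p\ge r\}$. For $\alpha>0$ let
\[
L\phi=f_{\mathrm p}\cdot\nabla_y\phi,\qquad \mathcal L_\alpha\phi=-\alpha s\,\partial_s\phi+L\phi-\alpha\phi .
\]
The number $\beta(r)$ is the supremum of $\mass\nuT$ over measures
\begin{equation}\label{eq:supports}
\mu_0\text{ on }\{1\}\times\Yzero,\qquad \nu\text{ on }[0,1]\times\B_r,\qquad \nuT\text{ on }[0,1]\times\Tg_r
\end{equation}
that satisfy $\mass\mu_0=1$ and, for all $C^1$ functions $\phi(s,y)$, Liouville's equation
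\begin{equation}\label{eq:liouville}
\int\phi\,d\nuT-\int\mathcal L_\alpha\phi\,d\nu-\int\phi\,d\mu_0=0 .
\end{equation}
The relaxation of order $k$ replaces each measure by a linear functional on $\R[s,y]_{2k}$. This functional must be nonnegative on the representations of degree at most $2k$ in the quadratic module of the support, where $[0,1]$ is described by $s(1-s)\ge0$. Equation \eqref{eq:liouville} is imposed for the monomials $\phi$ such that $\phi$ and $\mathcal L_\alpha\phi$ have degree at most $2k$. The optimal value is $\beta_k(r)$. If a trajectory from $\Yzero$ meets $\Tg_r$ by time $t$, stopping it at its first visit gives
\begin{equation}\label{eq:reached}
\beta_k(r)\ge\beta(r)\ge e^{-\alpha t}.
\end{equation}

Let $\Q\subset\R[y]$ be the quadratic module generated by $\pm H$ and $w$. Adding the generator $p-r$ gives the module $\Q_r$, and adding the constraints of $\Yzero$ gives the module $\Q^0$. All three are Archimedean. By Putinar's theorem \cite{Put}, they contain every polynomial that is strictly positive on $\B$, $\Tg_r$ and $\Yzero$, respectively.

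\begin{lemma}[Weak duality]\label{lem:dual}
Let $v\in\R[y]$, $\theta\ge0$ and $c>0$ satisfy
\[
\alpha v-Lv\in\Q,\qquad \theta-v\in\Q^0,\qquad v-c\in\Q_{r_1}.
\]
If $2k$ bounds the degrees of these representations and $\deg v+d+1$, then $\beta_k(r)\le\theta/c$ for all $r\in[r_1,1)$.
\end{lemma}
\begin{proof}
Since $p-r_1=(p-r)+(r-r_1)$, we have $v-c\in\Q_r$ with the same degree bound. Feasible functionals therefore satisfy $c\,\nuT(1)\le\nuT(v)=\mu_0(v)-\nu(\alpha v-Lv)\le\theta$.
\end{proof}

The bisection at order $k$ starts from $[\underline r,1]$, where $\underline r=p(y_0)$ for some $y_0\in\Yzero$. It moves the lower end to the midpoint $r$ if $\beta_k(r)>\delta$, and the upper end otherwise. It returns the upper end once the length is at most $\varepsilon$. Two facts follow at once:
\begin{itemize}
\item[(B1)] if $\beta_k>\delta$ on $(0,r_1]$, the output is at least $r_1$;
\item[(B2)] if $\beta_k\le\delta$ on $[r_1,1)$ and $r_1\ge\underline r$, the output is at most $r_1+\varepsilon$.
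\end{itemize}
Algorithm~1 of \cite{SK} runs through increasing orders and reuses each output as the next upper end. Fact (B2) holds for this version as well.

\begin{definition}
A level $r$ is \emph{certifiable} if $\beta_k(r)=0$ for some $k$. We denote by $\hat r(\alpha)$ the infimum of the certifiable levels, and set $\hat r(\alpha)=1$ if there are none.
\end{definition}

With $\delta=0$, every output is at least $\hat r(\alpha)$.

\subsection{Main results}
If $\mathcal A\subset\B$ is forward invariant, then $L$ maps $I(\mathcal A)$ into itself. A column $g=(g_1,\ldots,g_m)$ of generators thus satisfies
\begin{equation}\label{eq:cofactor}
Lg=Ag,\qquad g(\Phi_ty)=C_t(y)g(y),
\end{equation}
where $A$ is a polynomial matrix, $\partial_tC_t(y)=A(\Phi_ty)C_t(y)$ and $C_0=\mathrm{Id}$. Hence the smallest algebraic subset of $\B$ containing $\mathcal A$ is invariant in both time directions. This applies to the Zariski closure $\Zar$ of $\mathcal R$ in $\B$.

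\begin{definition}[Saturation]
For $y\in\B$ let
\[
U_\alpha(y)=\Bigl\{y'\in\B:\ \limsup_{t\to\infty}\tfrac1t\log\|\Phi_{-t}y'-\Phi_{-t}y\|<-\tfrac\alpha2\Bigr\}.
\]
An invariant algebraic set $\W\subset\B$ is \emph{$\alpha$-saturated} if, for every ergodic invariant probability measure $\sigma$ on $\W$, we have $U_\alpha(y)\subset\W$ for $\sigma$-almost every $y$. We denote by $\W_\alpha$ the smallest $\alpha$-saturated set containing $\Yzero$.
\end{definition}

The set $\W_\alpha$ exists because $\B$ is saturated, finite intersections of saturated sets are saturated, and descending chains of algebraic sets terminate. It contains $\Zar$ and shrinks as $\alpha$ grows. We call an algebraic set $\W$ \emph{nonsingular} if, at every $y\in\W$, the localization of $I(\W)$ is generated by elements of $I(\W)$ with linearly independent gradients at $y$.

The next assumption excludes degenerate descriptions of the initial set. It is used only to construct certificates.

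\begin{assumption}\label{ass}
If a polynomial $u$ vanishes on $\Yzero$, then $-u^2\in\Q^0$.
\end{assumption}

It can always be enforced by appending generators of $I(\Yzero)$ as redundant equations. It holds if $\Xzero$ has an interior point, since then $I(\Yzero)=(H)$. It also holds for a point described by $x=x_0$. Indeed, modulo the equations, $u$ is then a multiple of $w-w_0$, where $w^2=w_0^2$ and $w_0>0$, so that $-u^2=wu^2/w_0$.

\begin{theorem}[Limit of the exact test]\label{thm:exact}
Under Assumption~\ref{ass}, there are a countable set $\mathcal E$ and a number $\alpha_0\ge0$ such that the following holds for every positive $\alpha\notin\mathcal E$.
\begin{itemize}
\item[(i)] No level $r\le\max_{\W_\alpha}p$ is certifiable.
\item[(ii)] If $\W_\alpha$ is nonsingular or $\alpha>\alpha_0$, then every other level is certifiable, so
\[
\hat r(\alpha)=\max_{\W_\alpha}p .
\]
The outputs of Algorithm~1 of \cite{SK} with $\delta=0$ then converge to a point of $[\hat r(\alpha),\hat r(\alpha)+\varepsilon]$.
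\item[(iii)] If $\alpha>\alpha_0$, then $\W_\alpha=\Zar$.
\end{itemize}
\end{theorem}

For typical systems there are no exceptional discount factors. Recall that a \emph{Darboux polynomial} of $f$ is a nonconstant $h\in\R[x]$ that divides $f\cdot\nabla h$.

\begin{theorem}[Typical systems]\label{thm:typical}
Let $n\ge2$. Suppose that $f$ has no Darboux polynomial and that some trajectory from $\Xzero$ is Zariski dense in $\R^n$. Then
\[
\beta_k(r)>0\qquad\text{for all }\alpha>0,\ k\ge1,\ r\in(0,1).
\]
The hypotheses hold for the Van der Pol oscillator, and for Lebesgue almost every $f$ of a given degree $d\ge2$, whenever $\Xzero$ contains a point that is not an equilibrium.
\end{theorem}

\begin{theorem}[Convergent thresholds]\label{thm:threshold}
Fix $\alpha>0$, thresholds $\delta_k\ge0$ and positive accuracies $\varepsilon_k\to0$. Let $r_k$ be the output of the bisection at order $k$, started from $[\underline r,1]$. Then $r_k\to r^\star$ for every polynomial system and every initial set if and only if
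\begin{equation}\label{eq:schedule}
\delta_k\to0\qquad\text{and}\qquad k^\gamma\delta_k\to\infty\ \text{ for every }\gamma>0 .
\end{equation}
\end{theorem}

For instance, $\delta_k=1/\log(k+1)$ is admissible. The numbers $r_k$ need not be upper bounds. Theorem~\ref{thm:threshold} is thus compatible with the conjecture in \cite{SK} that $r^\star$ is not upper semicomputable.

\section{Levels that cannot be certified}\label{sec:obstruction}

\subsection{The algebraic obstruction}
Write $\Psi_t(s,y)=(e^{-\alpha t}s,\Phi_ty)$ for the flow with the clock. Fix $k$ and $r$, and let $V=\R[s,y]_{2k}$. Every triple of measures as in \eqref{eq:supports}, with no normalization, defines a linear functional on $V$ through the left-hand side of \eqref{eq:liouville}. These functionals form a convex cone $\Cone\subset V^*$, which need not be closed. Put
\[
\mathcal N=\Cone\cap(-\Cone),\qquad \mathcal P=\{\xi\in[0,1]\times\B:\ \ev_\xi\in\mathcal N\}.
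\]

\begin{proposition}\label{prop:algebraic}
The set $\mathcal P$ is algebraic, is defined by polynomials of degree at most $2k$, and contains $\{1\}\times\Yzero$. If $\beta_k(r)=0$, then $\mathcal P$ is forward invariant under $\Psi_t$ and $p<r$ on $\mathcal P$.
\end{proposition}
\begin{proof}
Since $\mathcal N$ is a linear subspace of $V^*$, the set $\mathcal P$ is the zero set of its annihilator in $V$. Let $\xi=(s,y)$. The derivative of $e^{-\alpha t}\phi(\Psi_t\xi)$ is $e^{-\alpha t}\mathcal L_\alpha\phi(\Psi_t\xi)$. Taking for $\nu$ the discounted occupation measure of a piece of trajectory, we get
\begin{equation}\label{eq:transport}
\ev_\xi-e^{-\alpha t}\ev_{\Psi_t\xi}\in\Cone\qquad\text{if }\Phi_\tau y\in\B_r\text{ for }0\le\tau\le t .
\end{equation}
Moreover,
\begin{equation}\label{eq:positive}
\ev_\xi\in\Cone\qquad\text{for every }\xi\in[0,1]\times\B .
\end{equation}
To see this, follow the trajectory of $\xi$ up to its first visit to $\Tg_r$, or forever if there is none. Take its discounted occupation and terminal measures, and $\mu_0=0$. For $\xi\in\{1\}\times\Yzero$, a Dirac initial measure shows that also $-\ev_\xi\in\Cone$, so $\xi\in\mathcal P$.

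Suppose that some $\xi\in\mathcal P$ lies in $[0,1]\times\Tg_r$. Take a triple representing $-\ev_\xi$ and add a unit mass at $\xi$ to its terminal measure. The new triple satisfies \eqref{eq:liouville} for all $\phi\in V$. The choice $\phi=1$ gives $\mass\mu_0=\mass\nuT+\alpha\mass\nu\ge1$. Dividing by $\mass\mu_0$ shows that $\beta_k(r)>0$.

Hence $\beta_k(r)=0$ implies $p<r$ on $\mathcal P$. If $\xi\in\mathcal P$, then \eqref{eq:transport} and \eqref{eq:positive} give $\Psi_t\xi\in\mathcal P$ up to and including the first visit to $\Tg_r$. So there is no such visit, and $\mathcal P$ is forward invariant.
\end{proof}

\begin{remark}
The feasible points constructed here are true measures. The obstruction comes from the truncation of Liouville's equation, and a stronger Positivstellensatz cannot remove it.
\end{remark}

\subsection{Unstable manifolds}
We use the local stable manifold theorem of Pesin and Ruelle \cite[Sections~5 and~6]{Ruelle}, applied to $\Phi_{-1}$, in the following form. For $b>0$ let
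\[
U^b(y)=\Bigl\{y'\in\Sp:\ \sup_{j\in\N}e^{bj}\|\Phi_{-j}y'-\Phi_{-j}y\|<\infty\Bigr\}.
\]
\begin{itemize}
\item[(PR)] Let $\sigma$ be an ergodic invariant probability measure, and let $b>0$ differ from its Lyapunov exponents. For $\sigma$-almost every $y$ there are $\epsilon(y)>0$ and a smooth embedded disc $D^b(y)\subset U^b(y)$ centred at $y$, possibly of dimension zero. The disc is tangent at $y$ to the sum of the Oseledets spaces with exponents greater than $b$. It contains every $y'\in\Sp$ such that $\|\Phi_{-j}y'-\Phi_{-j}y\|\le\epsilon(y)e^{-bj}$ for all integers $j\ge0$.
\end{itemize}

\begin{proposition}\label{prop:saturated}
If $\beta_k(r)=0$, then the slice $\{y:(0,y)\in\mathcal P\}$ is $\alpha$-saturated.
\end{proposition}

The proof is given in Appendix~\ref{app}. Informally, the relaxation admits trajectories that leave the slice at time $-\infty$, provided that they leave fast enough.

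\subsection{Resonances of the clock}
We call $\alpha$ \emph{resonant} if some polynomial vanishes on $\bigcup_{t\ge0}\Psi_t(\{1\}\times\Yzero)$ but not on all of $[0,1]\times\Zar$.

\begin{lemma}\label{lem:resonant}
There are at most countably many resonant values.
\end{lemma}
\begin{proof}
For $y\in\Yzero$, let $\mathbb F_y$ be the field generated over $\R$ by the coordinates of the analytic curve $t\mapsto\Phi_ty$. Its transcendence degree is finite. Exponentials $e^{-\alpha_it}$ with rationally independent $\alpha_i$ are algebraically independent. So the values $\alpha$ for which $e^{-\alpha t}$ is algebraic over $\mathbb F_y$ span a finite-dimensional space over $\mathbb Q$, and they form a countable set.

Exclude these values for every $y$ in a countable dense subset of $\Yzero$. For any remaining $\alpha$, suppose that $\sum_js^j\phi_j(y)$ vanishes along all trajectories with the clock. Then each $\phi_j$ vanishes along the trajectories from the dense subset. By continuity it vanishes on $\mathcal R$, and hence on $\Zar$.
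\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Let $N=1+\|x\|^2$ and $\mathcal O=\R[x,u]/(u^2-N)$. Since $N$ is irreducible, $\mathcal O$ is a normal domain. Restriction to the Zariski dense trajectory, with $u=\sqrt N$, embeds its fraction field $\mathbb F$ into a field of meromorphic germs. Differentiation $D$ in the original time acts on $\R[x]$ as $f\cdot\nabla$, and $Du=DN/(2u)$. The clock satisfies $Ds=-\alpha u^{d-1}s$.

We claim that $s$ is transcendental over $\mathbb F$. Otherwise let $s^q+\cdots+\theta=0$ be its minimal equation, with $\theta\ne0$. Differentiating gives another equation of degree $q$, with leading coefficient $-q\alpha u^{d-1}$ and constant term $D\theta$. By minimality,
\begin{equation}\label{eq:logder}
D\theta/\theta=-q\alpha u^{d-1}\in\mathcal O .
\end{equation}
Let $\mathfrak p$ be a prime of height one in $\mathcal O$, lying over $(h)\subset\R[x]$. As $h$ is not a Darboux polynomial, $Dh$ is a unit in $\mathcal O_{\mathfrak p}$. Let $j$ be the order of $\theta$ at $\mathfrak p$.
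\begin{itemize}
\item If $(h)\ne(N)$, then $h$ is a uniformizer and $D$ preserves $\mathcal O_{\mathfrak p}$. Thus $D\theta/\theta\in j\,Dh/h+\mathcal O_{\mathfrak p}$.
\item If $(h)=(N)$, then $u$ is a uniformizer and $uD$ preserves $\mathcal O_{\mathfrak p}$. Thus $D\theta/\theta\in j\,DN/(2u^2)+u^{-1}\mathcal O_{\mathfrak p}$.
\end{itemize}
In both cases \eqref{eq:logder} forces $j=0$. So $\theta=a+ub$, with $a,b\in\R[x]$, is a unit of $\mathcal O$, and $a^2-Nb^2$ is a nonzero constant. If $b\ne0$, comparing the forms of top degree would make $\|x\|^2$ the square of a rational function, which is false for $n\ge2$. Hence $\theta$ is constant, contradicting \eqref{eq:logder}.

By the claim, a polynomial in $(s,y)$ that vanishes along this trajectory with the clock vanishes on $[0,1]\times\B$. If $\beta_k(r)$ were zero, Proposition~\ref{prop:algebraic} would give both $\mathcal P=[0,1]\times\B$ and $p<r$ on $\mathcal P$, which is impossible.

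The Van der Pol oscillator has no Darboux polynomial \cite{Odani,FerG}. A nonconstant trajectory that is not Zariski dense lies on an irreducible curve $h=0$. Then $h$ and $Dh$ have infinitely many common zeros in the plane, so $h$ divides $Dh$, which is excluded.

Finally, let $n,d\ge2$. By \cite[Theorem~A]{Jaoui}, outside a countable union of proper algebraic sets of coefficients, the coordinates of every nonconstant complex solution are algebraically independent over $\mathbb C$. Almost every real $f$ has this property and has finitely many complex zeros. Its nonconstant trajectories are then Zariski dense. It has no Darboux polynomial, because the complex zero set of such a polynomial would contain a nonconstant solution.
\end{proof}

\section{Levels that can be certified}\label{sec:certificates}
In this section Assumption~\ref{ass} holds, $\W\supset\Yzero$ is an invariant algebraic subset of $\B$, and $g$, $A$, $C_t$ are associated with $I(\W)$ as in \eqref{eq:cofactor}. We use the matrix version of Putinar's theorem \cite{SH}. It states that a symmetric polynomial matrix $M$ that is positive definite on $\B$ equals $S_0+wS_1$ modulo $H$, where each $S_i$ has the form $R_i^{\top}R_i$ with $R_i$ a polynomial matrix. In particular $g^{\top}Mg\in\Q$.

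\begin{lemma}\label{lem:finish}
Let $v=g^{\top}Pg$, where $P$ is a symmetric polynomial matrix that is positive definite on $\B$, and suppose that $\alpha v-Lv\in\Q$. Then for every level $r_1>\max_\W p$ and all large $k$, we have $\beta_k=0$ on $[r_1,1)$.
\end{lemma}
\begin{proof}
The set $\Q^0\cap(-\Q^0)$ is an ideal. By Assumption~\ref{ass} it contains all $(g_i\pm g_j)^2$, hence all $g_ig_j$, hence $v$. Since $v>0$ on $\Tg_{r_1}$, we have $v-c\in\Q_{r_1}$ for some $c>0$. Apply Lemma~\ref{lem:dual} with $\theta=0$.
\end{proof}

\subsection{Large discount factors}
\begin{proposition}\label{prop:large}
Let $\W=\Zar$, and let $\alpha_0\ge0$ be an upper bound for the eigenvalues of $A+A^{\top}$ on $\B$. If $\alpha>\alpha_0$, then $\W_\alpha=\Zar$ and the conclusion of Lemma~\ref{lem:finish} holds.
\end{proposition}
\begin{proof}
For $v=\|g\|^2$ we have $\alpha v-Lv=g^{\top}(\alpha\,\mathrm{Id}-A-A^{\top})g\in\Q$, so Lemma~\ref{lem:finish} applies. Also $Lv\le\alpha_0v$ on $\B$. If $y\in\Zar$ and $y'\in U_\alpha(y)$, it follows that
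\[
v(y')\le e^{\alpha_0t}v(\Phi_{-t}y')\le Ce^{\alpha_0t}\|\Phi_{-t}y'-\Phi_{-t}y\|^2\longrightarrow0 .
\]
So $y'\in\Zar$, and $\Zar$ is $\alpha$-saturated.
\end{proof}

\subsection{Nonsingular invariant sets}
Suppose now that $\W$ is nonsingular and that $w>0$ on $\W$. Then $\W$ is a compact submanifold of $\Sp$, whose components may have different dimensions, and $\|g\|$ is comparable to $\dist(\cdot,\W)$ on $\B$. Let $N_t(y)$ be the map induced by $D\Phi_t(y)$ on the normal space $T_y\Sp/T_y\W$, and put
\[
\lambda(\W)=\lim_{t\to\infty}\tfrac1t\log\max_{y\in\W}\|N_t(y)\| .
\]

\begin{lemma}\label{lem:normal}
If $\W$ is $\alpha$-saturated, then $2\lambda(\W)\le\alpha$.
\end{lemma}
\begin{proof}
By \cite{Schreiber}, $\lambda(\W)$ is the supremum, over ergodic measures $\sigma$ on $\W$, of the top Lyapunov exponent of $N_t$. Fix $\sigma$ and a number $b>\alpha/2$ as in (PR). For $y\in\W$, the backward orbit of a point of $U^b(y)$ approaches $\W$, so $w>0$ on $U^b(y)$. Thus $D^b(y)\subset U_\alpha(y)\subset\W$ almost everywhere. The Oseledets spaces with exponents greater than $b$ are therefore tangent to $\W$, and the top exponent of $N_t$ is at most $b$. Let $b$ decrease to $\alpha/2$.
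\end{proof}

The next lemma is a variant of the representation theorems of \cite{BSS} for polynomials that vanish on a subvariety. We give a direct proof.

\begin{lemma}\label{lem:sos}
If $M$ is a symmetric polynomial matrix and $g^{\top}Mg\ge c\|g\|^2$ on $\B$ with $c>0$, then $g^{\top}Mg\in\Q$.
\end{lemma}
\begin{proof}
Let $a_1,\ldots,a_l$ generate the module $\Sigma=\{a\in\R[y]^m: a\cdot g\in(H)\}$, and put $S=\sum a_ia_i^{\top}$. We show that
\begin{equation}\label{eq:kernel}
\eta^{\top}M(y)\eta\ge c\|\eta\|^2\qquad\text{for }y\in\B,\ \eta\in\ker S(y).
\end{equation}
Such an $\eta$ is orthogonal to $a(y)$ for every $a\in\Sigma$. If $y\notin\W$, the elements $g_ie_j-g_je_i$ of $\Sigma$ show that $\eta$ is a multiple of $g(y)\neq0$, and \eqref{eq:kernel} is the hypothesis.

Let $y\in\W$, with maximal ideal $\mathfrak m$. We first note that any $u\in I(\W)$ with $\nabla u(y)=0$ lies in $\mathfrak m\,I(\W)$. Indeed, nonsingularity gives $qu=\sum q_iu_i$, where $q(y)=1$ and the $u_i\in I(\W)$ have independent gradients at $y$. Differentiating shows that $q_i(y)=0$, and $u=\sum q_iu_i+(1-q)u$.

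Now let $\gamma\in\R^m$ be orthogonal to $Dg(y)T_y\Sp$. For a suitable real $\kappa$, the gradient of $\gamma\cdot g-\kappa H$ vanishes at $y$. So this polynomial equals $a\cdot g$ with $a(y)=0$. Then $\gamma-a\in\Sigma$, whence $\eta\perp\gamma$. It follows that $\eta=Dg(y)e$ for some $e\in T_y\Sp$. Along a curve $y(\tau)$ in $\B$ with $y(0)=y$ and velocity $e$, we have $g(y(\tau))=\tau\eta+o(\tau)$. Dividing the hypothesis by $\tau^2$ and letting $\tau\to0$ proves \eqref{eq:kernel}.

By \eqref{eq:kernel} and compactness, $M+KS$ is positive definite on $\B$ for a large constant $K$. Hence $g^{\top}(M+KS)g\in\Q$. Since $g^{\top}Sg\in(H)$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:smooth}
If $\alpha>0$ and $\alpha>2\lambda(\W)$, then the conclusion of Lemma~\ref{lem:finish} holds.
\end{proposition}
\begin{proof}
Choose $b>0$ with $\lambda(\W)<b<\alpha/2$. For fixed $T_0$, as $y$ approaches $\W$,
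\[
\dist(\Phi_{T_0}y,\W)\le\bigl(\max_\W\|N_{T_0}\|+o(1)\bigr)\dist(y,\W).
\]
So for $T_0$ large there is $\epsilon>0$ such that $\|g(\Phi_{T_0}y)\|\le e^{bT_0}\|g(y)\|$ whenever $y\in\B$ and $\|g(y)\|<\epsilon$. With $K=\max\{1,\max_\B\|g\|/\epsilon\}$ we obtain
\[
\|g(\Phi_{jT_0}y)\|\le Ke^{bjT_0}\|g(y)\|\qquad(y\in\B,\ j\in\N).
\]
This follows by iteration if $e^{bjT_0}\|g(y)\|<\epsilon$, and from the choice of $K$ otherwise. Fix $T=jT_0$ with $K^2e^{(2b-\alpha)T}\le1/2$.

The matrix $P_0=\int_0^Te^{-\alpha t}C_t^{\top}C_t\,dt$ is smooth and positive definite on $\Sp$. By \eqref{eq:cofactor}, the function $v_0=g^{\top}P_0g$ equals $\int_0^Te^{-\alpha t}\|g\circ\Phi_t\|^2dt$. Therefore, on $\B$,
\[
\alpha v_0-Lv_0=\|g\|^2-e^{-\alpha T}\|g\circ\Phi_T\|^2\ge\tfrac12\|g\|^2 .
\]
For any symmetric $C^1$ matrix $P$ we have
\[
(\alpha-L)(g^{\top}Pg)=g^{\top}(\alpha P-LP-A^{\top}P-PA)g .
\]
Take a polynomial $P$ close to $P_0$ in $C^1(\Sp)$. Then $P$ is positive definite on $\B$, and $v=g^{\top}Pg$ satisfies $\alpha v-Lv\ge\frac14\|g\|^2$ there. Lemma~\ref{lem:sos} gives $\alpha v-Lv\in\Q$, and Lemma~\ref{lem:finish} applies.
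\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The sets $\W_\alpha$ are nested. For fixed $j$, the spaces $I(\W_\alpha)\cap\R[y]_j$ thus take finitely many values, and each $\W_\alpha$ is the zero set of one of these spaces for some $j$. So there are only countably many distinct sets $\W_\alpha$. Let $\mathcal E$ consist of the resonant values and of the numbers $2\lambda(\W)$, where $\W$ runs over those sets $\W_\alpha$ that are nonsingular and lie in $\{w>0\}$. By Lemma~\ref{lem:resonant}, $\mathcal E$ is countable. Let $\alpha\notin\mathcal E$.

Suppose that $\beta_k(r)=0$. By Proposition~\ref{prop:algebraic} and nonresonance, $\mathcal P\supset[0,1]\times\Zar$. The slice of $\mathcal P$ at $s=0$ thus contains $\Yzero$, and by Proposition~\ref{prop:saturated} it contains $\W_\alpha$. Hence $p<r$ on $\W_\alpha$, which is (i).

Proposition~\ref{prop:large} gives (iii), and the certificates in (ii) for $\alpha>\alpha_0$. Let $\W_\alpha$ be nonsingular. If it meets $\{w=0\}$, then $\max_{\W_\alpha}p=1$ and there is no level to certify. Otherwise Lemma~\ref{lem:normal} and $\alpha\notin\mathcal E$ give $\alpha>2\lambda(\W_\alpha)$, and Proposition~\ref{prop:smooth} applies. The outputs of the algorithm are nonincreasing and at least $\hat r(\alpha)$. By Lemma~\ref{lem:finish} and (B2), their limit is at most $\hat r(\alpha)+\varepsilon$.
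\end{proof}

\section{Getting convergence with positive thresholds}\label{sec:threshold}
Above $r^\star$, the values $\beta_k$ always decay like a power of $k$. However, no power works for all systems.

\begin{proposition}\label{prop:rate}
For every $r_1\in(r^\star,1)$ there is $\gamma>0$ such that $\beta_k\le k^{-\gamma}$ on $[r_1,1)$ for all large $k$.
\end{proposition}
\begin{proof}
Cut off $f_{\mathrm p}$ smoothly outside a neighbourhood of the cube $\Omega=[-1,1]^{n+1}$, and keep the notation $\Phi_t$ for the flow. Let $\chi$ be a smooth function of $p$ with values in $[0,1]$, equal to $0$ for $p\le r^\star$ and to $1$ for $p\ge(r^\star+r_1)/2$. For large $T$ put
\[
\theta=e^{-\alpha T},\qquad v_T=\int_0^Te^{-\alpha t}\chi\circ\Phi_t\,dt .
\]
On $\Omega$ we have $0\le v_T\le1/\alpha$ and $(\alpha-L)v_T=\chi-\theta\,\chi\circ\Phi_T$. On $\Yzero$ we have $v_T=0$. Since the speed is bounded, $v_T\ge3c$ on $\Tg_{r_1}$ for some $c>0$ independent of $T$. We assume $\theta\le c$.

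By Gronwall's inequality, the derivatives of $v_T$ of order at most two are bounded by $e^{O(T)}$. Jackson's theorem for simultaneous approximation \cite{BBL} gives polynomials of degree $j$ within $O(\|v_T\|_{C^2}/j)$ of $v_T$ in $C^1(\Omega)$. So there is a polynomial $u$ of degree $e^{O(T)}$ with $|u-v_T|\le\theta$ and $|(\alpha-L)(u-v_T)|\le\theta$ on $\Omega$. Let $v=u+3\theta/\alpha$. The polynomials
\[
\alpha v-Lv,\qquad (2+3/\alpha)\theta-v,\qquad v-c
\]
are at least $\theta$ on $\B$, $\Yzero$ and $\Tg_{r_1}$, respectively. They are bounded on $\Omega$ uniformly in $T$.

By \cite[Theorem~1.7]{BM}, in a fixed finitely generated quadratic module containing $H$, a polynomial $q$ with minimum $q_{\min}>0$ on the associated set has a representation whose degree is polynomial in $\deg q$ and $\max_\Omega|q|/q_{\min}$. Our three polynomials thus have representations of degree $e^{O(T)}$. By Lemma~\ref{lem:dual}, there is $C>0$ such that $\beta_k\le Ce^{-\alpha T}$ on $[r_1,1)$ whenever $k\ge e^{CT}$. Take $T=(\log k)/C$ and $0<\gamma<\alpha/C$.
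\end{proof}

\begin{proposition}\label{prop:slow}
For $\dot x=\kappa x(x^2-1)$ with $\kappa>0$ and $\Xzero=[-1,1]$, we have $r^\star=1/2$. There is $K>0$ such that $\beta_k(r)\ge k^{-4\alpha/\kappa}/K$ for all $k\ge2$ and all levels $r\le3/4$.
\end{proposition}
\begin{proof}
The initial set is invariant, so $r^\star=1/2$. Write $(z,w)=(\sin(\frac\pi4+\psi),\cos(\frac\pi4+\psi))$. The compactified dynamics reads $\dot\psi=\frac\kappa4\sin4\psi$, so $\dot\psi\ge\kappa\psi/2$ on $[0,\pi/12]$. The point $y_k$ with $\psi=k^{-2}$ therefore reaches $\psi=\pi/12$, where $p=3/4$, within time $(4/\kappa)\log k$.

On the circle, any $\phi\in\R[y]_{2k}$ can be written as $a(w)+zb(w)$. If $|\phi|\le1$ on $\Yzero$, then by symmetry $a$ and $(1-w^2)b^2$ are bounded by $1$ in absolute value on $[1/\sqrt2,1]$. They have degree at most $4k$, and the last coordinate of $y_k$ is within $k^{-2}$ of this interval. Comparison with Chebyshev polynomials gives $|\phi(y_k)|\le K$ for an absolute constant $K$. By the Hahn--Banach and Riesz theorems, there are measures $m_\pm$ on $\Yzero$, of mass at most $K$, such that
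\[
\phi(y_k)+\int\phi\,dm_-=\int\phi\,dm_+\qquad(\phi\in\R[y]_{2k}).
\]
Start trajectories at $s=1$ from $m_-$ together with a unit mass at $y_k$, and stop them at their first visit to $\Tg_r$. Their discounted measures $\nu,\nuT$ satisfy \eqref{eq:liouville} up to degree $2k$ with initial measure $m_+$, and $\mass\nuT\ge k^{-4\alpha/\kappa}$. Divide by $\mass m_+\in[1,K]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume \eqref{eq:schedule}. For a level $r_1<r^\star$, inequality \eqref{eq:reached} bounds $\beta_k$ from below on $(0,r_1]$ by a positive constant. So (B1) gives $r_k\ge r_1$ for large $k$. For a level $r_1>r^\star$, Proposition~\ref{prop:rate} and (B2) give $r_k\le r_1+\varepsilon_k$ for large $k$. Hence $r_k\to r^\star$.

Suppose that $k^\gamma\delta_k$ is bounded along a subsequence for some $\gamma>0$. Take $\kappa>4\alpha/\gamma$ in Proposition~\ref{prop:slow}. By (B1), $r_k\ge3/4$ for infinitely many $k$, while $r^\star=1/2$.

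Suppose that $\delta_k\ge\delta>0$ along a subsequence. Take $\dot x=\kappa$ with $0<\kappa<\alpha\delta/6$, and $\Xzero=\{-x^2\ge0\}$. Then $r^\star=1$, and $\dot z=\kappa w^3$ on $\B$. The polynomial $v=z^2+3\kappa/\alpha$ satisfies $\alpha v-Lv\ge\kappa$ on $\B$. Lemma~\ref{lem:dual}, with $\theta=3\kappa/\alpha$ and $c=r_1=1/2$, gives $\beta_k<\delta$ on $[1/2,1)$ for large $k$. By (B2), $r_k\le1/2+\varepsilon_k$ for infinitely many $k$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[The experiments of \cite{SK}]
For the Van der Pol oscillator started at $(1/2,1/2)$, Theorem~\ref{thm:typical} shows that no level is certifiable. The same holds for $\dot x_1=-x_1$, $\dot x_2=x_2^2$ with $\Xzero=[0,1]\times\{0\}$. Indeed, an algebraic set containing $\{1\}\times\Yzero$ contains the image of the whole $x_1$-axis, so Proposition~\ref{prop:algebraic} applies. The finite values for these two systems are presented in \cite{SK} as numerical estimates, computed with $\delta=5\cdot10^{-7}$. No increase of the order or of the precision can confirm them through the identity $\beta_k(r)=0$.
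\end{example}

\begin{example}[A critical discount factor]\label{ex:circle}
Consider $\dot\zeta=1-\zeta^2$ with $\zeta=x_1+\mathrm ix_2$, and $\Xzero=\{(0,c)\}$ with $0<c<1$. The trajectory stays in the unit disc and tends to $(1,0)$, so its extreme norm is $1$. It lies on the circle through $(\pm1,0)$ and $(0,c)$, whose farthest point from the origin is $(0,-1/c)$. The set $\Zar$ is the image of this circle and is nonsingular.

The ergodic measures on $\Zar$ sit at the sink $(1,0)$ and at the source $(-1,0)$. At the source, the compactified field has linearization $\sqrt2\,\mathrm{Id}$. If $\alpha<2\sqrt2$, the set $U_\alpha$ of the source is open, so $\W_\alpha=\B$. If $\alpha>2\sqrt2$, then $\W_\alpha=\Zar$. For $\alpha\notin\mathcal E$, the infimum of the certified bounds on the norm is therefore
\[
+\infty\quad\text{if }\alpha<2\sqrt2,\qquad\qquad 1/c\quad\text{if }\alpha>2\sqrt2 .
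\]
\end{example}

\begin{example}[Singularities matter]\label{ex:singular}
In Example~\ref{ex:circle}, take two initial points with different values of $c$. For $\alpha>2\sqrt2$, the set $\W_\alpha=\Zar$ is the image of two circles that cross at the source. Nevertheless, no level is certifiable for nonresonant $\alpha<4\sqrt2$.

To see this, suppose that $\beta_k(r)=0$, and repeat the argument of Appendix~\ref{app} with $O(\Gamma)$ replaced by the open set of points whose backward orbits tend to the source. The polynomial $v$ of that argument is nonnegative near the source and vanishes on two transversal curves through it. So it vanishes there to order at least four, and $e^{\alpha t}v(\Phi_{-t}y')\to0$ on this open set. By \eqref{eq:growth} and analyticity, $v$ vanishes on it. Thus the slice of $\mathcal P$ contains an open set and equals $\B$, a contradiction. Nonsingularity therefore cannot be dropped from Theorem~\ref{thm:exact}(ii).
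\end{example}

\begin{example}[Resonances matter]
Let $\dot x=-x$ and $\Xzero=\{x=1\}$, so that $r^\star=1/2$. Then
\[
\hat r(\alpha)=\begin{cases}1/2,&\alpha\text{ rational},\\ 1,&\alpha\text{ irrational}.\end{cases}
\]
For irrational $\alpha$, the functions $e^{-t}$ and $e^{-\alpha t}$ are algebraically independent. So $\alpha$ is nonresonant, and since $\Zar=\B$, Proposition~\ref{prop:algebraic} excludes every level. For $\alpha=i/j$ with positive integers $i,j$, let $v=(z^i-s^jw^i)^2$. From $\dot z=z(z^2-1)$ and $\dot w=wz^2$ we get $-\mathcal L_\alpha v=(\alpha+2iw^2)v$ modulo $H$, which is a sum of squares. Moreover, $v$ lies in the ideal of the initial equations $s=1$ and $z=w$, and $v>0$ on $[0,1]\times\Tg_r$ for $r>1/2$. Putinar's theorem and the computation in Lemma~\ref{lem:dual} give $\beta_k(r)=0$ for large $k$. The exceptional set in Theorem~\ref{thm:exact} can thus be dense.
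\end{example}

\section{Conclusion and perspectives}
The exact reachability test certifies a level only when an invariant algebraic set separates the trajectories from it. For nonsingular sets, the discount factor acts through a comparison with twice the normal Lyapunov exponent. Typical systems have no such set, and for them the method depends on a positive threshold. Thresholds that decay more slowly than every power of the order make it convergent for all polynomial systems.

Two cases of the exact test remain open. When $\W_\alpha$ is singular and $\alpha\le\alpha_0$, we have only the lower bound, and Example~\ref{ex:singular} shows that a formula must account for multiplicities. For resonant $\alpha$, Propositions~\ref{prop:algebraic} and~\ref{prop:saturated} still apply, but we have no matching construction. The obstruction relies on \eqref{eq:positive}, which comes from the positive discount. It does not apply to the undiscounted auxiliary functions of \cite{FG}, so these are natural candidates for verifying the estimates of Theorem~\ref{thm:threshold}.

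\appendix
\section{Proof of Proposition~\ref{prop:saturated}}\label{app}
\begin{proof}
Let $\W=\{y:(0,y)\in\mathcal P\}$, and write $\ev_y$ for $\ev_{(0,y)}$. By Proposition~\ref{prop:algebraic} and \eqref{eq:cofactor}, $\W$ is an invariant algebraic set on which $p<r$. Fix an ergodic measure $\sigma$ on $\W$, and a number $b>\alpha/2$ that is not one of its exponents. It suffices to prove that $U^b(y)\subset\W$ for almost every $y$, because $U_\alpha(y)$ is covered by the sets $U^b(y)$ along any sequence $b\downarrow\alpha/2$. Note that for $y\in\W$ and $y'\in U^b(y)$, the point $\Phi_{-t}y'$ lies in $\B_r$ for all large $t$. In particular $y'\in\B$.

\paragraph{Choice of a set of full measure}
For a Borel set $\Gamma\subset\W$ of full measure, let $O(\Gamma)$ be the union of the complete orbits of all points of $U^b(y)$, $y\in\Gamma$. Choose $\Gamma$ so that the span of $\{\ev_{y'}:y'\in O(\Gamma)\}$ in $V^*$ has the least possible dimension. Then every Borel subset $\Gamma'\subset\Gamma$ of full measure gives the same span.

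\paragraph{Reduction to a single polynomial}
Let $\Cone'$ be the convex cone generated by
\begin{itemize}
\item the subspace $\mathcal N$;
\item the functionals $\ev_{y'}$ for $y'\in O(\Gamma)$;
\item the functionals $e^{\alpha t}\ev_{\Phi_{-t}y'}-\ev_{y'}$, for $t\ge0$ and for those $y'\in O(\Gamma)$ whose backward orbit stays in $\B_r$.
\end{itemize}
By \eqref{eq:transport} and \eqref{eq:positive}, $\Cone'\subset\Cone$. We will show that every $\phi\in V$ that is nonnegative on $\Cone'$ vanishes on $\Cone'$. By the supporting hyperplane theorem, the origin is then in the relative interior of $\Cone'$, so $\Cone'$ is a linear subspace. This gives $\Cone'\subset\mathcal N$ and $O(\Gamma)\subset\W$, as required.

Take such a $\phi$ and put $v(y)=\phi(0,y)$. Then $\phi$ vanishes on $\mathcal N$, so $v=0$ on $\W$. Also $v\ge0$ on $O(\Gamma)$, and
\begin{equation}\label{eq:growth}
v(y')\le e^{\alpha t}v(\Phi_{-t}y')
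\end{equation}
for $y'$ and $t$ as in the third item. It remains to prove that $v=0$ on $O(\Gamma)$.

\paragraph{A quadratic bound}
For an integer $M\ge1$, consider the compact set
\[
E_M=\{(y,y')\in\W\times\Sp:\ \|\Phi_{-j}y'-\Phi_{-j}y\|\le M^{-1}e^{-bj}\text{ for all integers }j\ge0\}.
\]
Let $G_M$ be the set of $y\in\W$ such that $v(y')\le M\|y'-y\|^2$ whenever $(y,y')\in E_M$. Its complement in $\W$ is the projection of a relatively open subset of $E_M$. This is a countable union of compact sets, so $G_M$ is Borel.

For almost every $y\in\Gamma$, the restriction of $v$ to the disc $D^b(y)\subset O(\Gamma)$ is smooth and nonnegative, and it vanishes at the centre $y$. So it is $O(\|y'-y\|^2)$ near $y$. By the last assertion of (PR), $y\in G_M$ for large $M$. Hence $\bigcup_MG_M$ has full measure.

\paragraph{Recurrence}
By Poincar\'e's recurrence theorem, there is a Borel set $\Gamma'\subset\Gamma$ of full measure with the following property: for each $y\in\Gamma'$ there is $M$ such that $\Phi_{-j}y\in G_M$ for infinitely many $j\in\N$. Let $y\in\Gamma'$ and $y'\in U^b(y)$, say $\|\Phi_{-j}y'-\Phi_{-j}y\|\le Ke^{-bj}$ for all $j$. Once $Ke^{-bj}\le1/M$, the pair $(\Phi_{-j}y,\Phi_{-j}y')$ lies in $E_M$. So for infinitely many $j$,
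\[
v(\Phi_{-j}y')\le MK^2e^{-2bj}.
\]
Fix $t$ so large that the backward orbit of $\Phi_{-t}y'$ stays in $\B_r$. For these $j\ge t$, inequality \eqref{eq:growth} gives
\[
0\le v(\Phi_{-t}y')\le MK^2e^{\alpha(j-t)-2bj}.
\]
The right-hand side tends to zero because $2b>\alpha$. Thus $v(\Phi_{-t}y')=0$ for all large $t$, and by analyticity $v$ vanishes on the whole orbit of $y'$. So $v=0$ on $O(\Gamma')$. By the choice of $\Gamma$, $v=0$ on $O(\Gamma)$.
\end{proof}

\end{document}
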